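\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\PLS}{\mathsf{PLS}}

\begin{document}

\title{A short proof of convergence to approximate Nash equilibrium \\
in symmetric congestion games with negative delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Magniez, de Rougemont, Santha and Zeitoun proved that the $\eps$-Nash dynamics stops after
$O((\alpha n^2+nm)\eps^{-1}\log(nmD))$ steps in symmetric congestion games with $n$ players and $m$ edges,
when the delay functions are non-decreasing, take values in $\{-D,\ldots,-1\}$ and have $\alpha$-bounded jump.
We give a short proof with no case analysis. It does not need the bounded jump condition,
it allows the players to make their best responses in any order, and it lowers the bound to
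$1+2n\eps^{-1}\ln(nmD)$. We also give short derivations, from the theorem of Skopalik and V\"ocking,
of the two hardness results of Magniez et al.\ for symmetric games with delays of both signs.
\end{abstract}

\section{Introduction}

In a congestion game every player selects a set of resources, and pays for each of them a delay determined by
the number of its users. Rosenthal~\cite{R73}, who defined these games, showed that every improvement made
by a single player lowers a global potential by the same amount. Selfish play therefore ends in a pure
Nash equilibrium. It may take exponentially long to get there, and computing such an equilibrium by any
method is $\PLS$-complete~\cite{FPT04}.

One can hope for faster convergence if a player moves only when the gain exceeds an $\eps$ fraction of
the magnitude of his current cost. For positive delays, Chien and Sinclair~\cite{CS07} bounded the length of this
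$\eps$-Nash dynamics by a polynomial under two conditions. The game must be symmetric, and it must have
$\alpha$-bounded jump, which means that one more user changes a delay by a factor of at most $\alpha$.
For general positive games, Skopalik and V\"ocking~\cite{SV08} showed that approximate equilibria are as hard to find
as exact ones.

Magniez, de Rougemont, Santha and Zeitoun~\cite{MRSZ11} took up the case of negative delays, where resources reward their
users. Their main theorem gives polynomial convergence under the same two conditions. Their proof is considerably more
involved than the one for positive delays: it separates the used resources from the unused ones, and then
examines four cases. They also showed that the problem is $\PLS$-hard once both signs occur in the same game.

In this paper we derive their main theorem from one observation. In a symmetric game with negative,
non-decreasing delays, the potential exceeds its minimum by at most $n$ times the reward of any player's best
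response. The reason is that this player could have chosen any of the $n$ strategies in a state of minimum potential.
The size of the jumps plays no part in the argument, so the result we obtain is also stronger.

\section{Preliminaries and results}

\subsection{Context}

We work in the model of~\cite{MRSZ11}, and mostly keep its notation.

\subsubsection{Congestion games}

A {\em congestion game} has a set $[n]=\{1,\ldots,n\}$ of $n\geq 2$ players and a set $E$ of $m\geq 1$ resources, called {\em edges}.
Each edge $e$ carries a {\em delay function} $d_e:[n]\to\mathbb{Z}$. Throughout the paper, delay functions are
non-decreasing. Player $i$ has a non-empty set $S_i\subseteq 2^E$ of {\em strategies}. The game is {\em symmetric} when all the
$S_i$ are equal to one set $Z$. A {\em state} $s=(s_1,\ldots,s_n)$ assigns a strategy to each player, and
$(s_{-i},z)$ is the state obtained when $s_i$ is replaced by $z$. We write $f_e(s)$ for the number of players whose strategy
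contains $e$. The {\em cost} of player $i$ and Rosenthal's {\em potential} are
$$c_i(s)=\sum_{e\in s_i}d_e(f_e(s)) \qquad\mbox{and}\qquad \phi(s)=\sum_{e\in E}\sum_{t=1}^{f_e(s)}d_e(t).$$
Fix $s$ and $i$, and let $g_e\leq n-1$ count the players other than $i$ who use $e$. For every $z\in S_i$,
\begin{equation}\label{eq:cost}
c_i(s_{-i},z)=\sum_{e\in z}d_e(g_e+1).
\end{equation}
Thus $\phi(s_{-i},z)-c_i(s_{-i},z)=\sum_{e\in E}\sum_{t=1}^{g_e}d_e(t)$ does not depend on $z$, and every $s'=(s_{-i},z)$ satisfies
\begin{equation}\label{eq:potential}
\phi(s)-\phi(s')=c_i(s)-c_i(s').
\end{equation}

A delay function is called {\em positive} if all its values are at least $0$, and {\em negative} if all are less than $0$.
For $\alpha\geq 1$, it has {\em $\alpha$-bounded jump} if for all $t<n$ we have $d_e(t+1)\leq\alpha d_e(t)$ in the positive
case, and $d_e(t+1)\leq d_e(t)/\alpha$ in the negative case. We apply each of these terms to a game when it applies to all
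its delay functions.

\subsubsection{Local search problems}

The class $\PLS$~\cite{JPY88} appears only in the hardness results. Its problems ask for a local optimum, in a setting where
a starting solution, the value of a solution, and a better neighbor (if there is one) are computable in polynomial time.
A {\em $\PLS$-reduction} is a pair of polynomial time maps. The first transforms instances, and the second sends every local
optimum of the new instance to a local optimum of the original one.

\subsubsection{Approximate Nash equilibrium}

Let $0<\eps<1$. The {\em gain} of a move by player $i$ from $s$ to $s'=(s_{-i},z)$ is $c_i(s)-c_i(s')$.
The move is an {\em $\eps$-move} if its gain is greater than $\eps|c_i(s)|$, and it is a {\em best response} if $z$ minimizes
$c_i(s_{-i},z)$ over $S_i$. A state with no $\eps$-move is an {\em $\eps$-approximate Nash equilibrium}.

The {\em $\eps$-Nash dynamics} performs an $\eps$-move of largest gain for as long as an $\eps$-move exists.
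Each of its steps is a best response, since a cheaper strategy for the same player would give an $\eps$-move of larger gain.

In the hardness results $\eps$ is a rational number, constant or computable in polynomial time.
As in~\cite{MRSZ11}, a reduction uses the same value of $\eps$ for the original game and for the new one.

\subsection{Related results}

The theorem for which we give a new proof is the following.

\begin{theorem}[Magniez, de Rougemont, Santha and Zeitoun~{\cite[Theorem 3]{MRSZ11}}]
\label{theorem:mrsz}
Let $\alpha\geq 1$ and $0<\eps<1$. Consider a symmetric, negative congestion game with $\alpha$-bounded jump,
$n$ players and $m$ edges, and put $D=\max_{e\in E}|d_e(1)|$. Wherever it starts, the $\eps$-Nash dynamics stops after
$O((\alpha n^2+nm)\eps^{-1}\log(nmD))$ steps.
\end{theorem}

The proceedings version of~\cite{MRSZ11} also treats more general monotone delay functions, which we do not consider here.

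Related bounds are known for facility location games, which are reward games where the value of a client is shared equally
among the players who serve it. Ben-Porat and Tennenholtz~\cite{BT17} proved fast convergence of approximate best responses,
made in any order, in Shapley facility location games. They compare the reward of the moving player with the rewards of the others.
Krogmann, Lenzner and Skopalik~\cite{KLS22} obtained a bound of $O(\eps^{-1}n^2\log n)$ best responses for their uniform
facility location game. Their proof, like ours, lets the moving player borrow a strategy from a reference state.

The hardness results start from the next theorem. It is the only outside result that we use, and
Section~\ref{sec:negative} does not depend on it.

\begin{theorem}[Skopalik and V\"ocking~\cite{SV08}]
\label{theorem:sv}
Let $0<\eps<1$ be polynomial time computable. The search for an $\eps$-approximate Nash equilibrium
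is $\PLS$-complete on the class of positive congestion games.
\end{theorem}

\subsection{Our contributions}

Section~\ref{sec:negative} contains {\bf Theorem~\ref{theorem:main}}, which implies Theorem~\ref{theorem:mrsz}. It replaces the factor
$\alpha n^2+nm$ by $n$, and applies to every sequence of best response $\eps$-moves in every symmetric, negative game.

Following~\cite{CS07,MRSZ11}, we show that each move removes a fixed fraction of a non-negative potential.
The simplification comes from the choice of the strategies against which the move is tested. In~\cite{MRSZ11} the moving
player is offered the current strategy of an opponent. Copying it raises the congestion of its edges, which is why a bound on the jumps
is needed. It also says nothing about unused edges, which is why a second, restricted potential and a separate argument are needed.
We offer the player the strategies of a potential minimizer instead, and we value each edge at what he would actually receive from it.
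Used and unused edges are then treated alike, and monotonicity is all that we need to compare two delays.

The resulting inequality~\eqref{eq:gap} is a form of the one behind the analysis of the greedy algorithm by
Nemhauser, Wolsey and Fisher~\cite{NWF78}: a monotone submodular function falls short of its best value on $n$ elements by at most
$n$ times its largest marginal value. Vetta~\cite{V02} used submodularity to bound the welfare of equilibria.
Bachrach, Syrgkanis, Tardos and Vojnovi\'c~\cite{BSTV13} point out that the potential of a congestion game with decreasing
rewards is submodular, and also derive welfare guarantees. What we add is that in a symmetric game this inequality bounds
the gain of every best response $\eps$-move, and hence the time to reach an approximate equilibrium. We prove the inequality directly.

Section~\ref{sec:hard} recovers the two hardness theorems of~\cite{MRSZ11} for symmetric games.
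{\bf Theorem~\ref{theorem:non-alternating}} concerns delay functions of constant sign with bounded jump. Here we replace each edge by two edges,
where the original reduction uses $2n-1$. {\bf Theorem~\ref{theorem:flip}} concerns delay functions of constant absolute value.
Its proof is only a condensed form of the original one.

\section{Negative games}
\label{sec:negative}

All costs in a negative game are at most $0$, and it helps to read $-c_i(s)=|c_i(s)|$ as the reward of player $i$.

\begin{theorem}
\label{theorem:main}
Let $0<\eps<1$. Consider a symmetric congestion game with $n$ players, $m$ edges and negative, non-decreasing
integer delays, and put $D=\max_{e\in E}|d_e(1)|$. Every sequence of $\eps$-moves which are best responses has length at most
$$1+2n\eps^{-1}\ln(nmD).$$
In particular, from any initial state, the $\eps$-Nash dynamics reaches an $\eps$-approximate Nash equilibrium within this number of steps.
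\end{theorem}

\begin{proof}
Let $s^*$ be a state of minimum potential, and set $\psi(s)=\phi(s)-\phi(s^*)$. Since $-nmD\leq\phi\leq 0$, the values of $\psi$
are integers between $0$ and $nmD$.

Take one move of the sequence, made by player $i$ from $s$ to $s'$. Let $g_e$ count the other players who use $e$ in $s$, and
let $r_e=|d_e(g_e+1)|$. The game is symmetric and the move is a best response, so~\eqref{eq:cost} gives
$\sum_{e\in s_j^*}r_e\leq|c_i(s')|$ for every $j\in[n]$. Therefore
\begin{equation}\label{eq:gap}
\psi(s)\;\leq\;\sum_{e\in E}\;\sum_{f_e(s)<t\leq f_e(s^*)}|d_e(t)|
\;\leq\;\sum_{e\in E}f_e(s^*)\,r_e
\;=\;\sum_{j=1}^n\sum_{e\in s_j^*}r_e
\;\leq\;n\,|c_i(s')|.
\end{equation}
In the first inequality we cancel the terms common to $\phi(s)$ and $\phi(s^*)$, and drop the remaining terms of $\phi(s)$, which are negative.
The second holds because $t>f_e(s)\geq g_e$ and $|d_e|$ is non-increasing.

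By~\eqref{eq:potential}, the gain of the move is $\Delta=\psi(s)-\psi(s')$. As $\Delta>\eps|c_i(s)|$, we have
$$|c_i(s')|=|c_i(s)|+\Delta\leq 2\Delta/\eps.$$
Together with~\eqref{eq:gap} this gives $\Delta\geq\frac{\eps}{2n}\psi(s)$, that is,
$\psi(s')\leq\left(1-\frac{\eps}{2n}\right)\psi(s)$.

Suppose that $T\geq 1$ moves are made. The last one strictly decreases $\psi$, so $\psi\geq 1$ just before it. Hence
$1\leq nmD\exp\left(-\frac{\eps(T-1)}{2n}\right)$, which is the stated bound on $T$.
\end{proof}

Since $n\leq\alpha n^2+nm$ and $nmD\geq 2$, Theorem~\ref{theorem:mrsz} follows.

\section{Games without sign restriction}
\label{sec:hard}

We now allow both signs in one game. As in~\cite{MRSZ11}, we first make the games of Theorem~\ref{theorem:sv} symmetric,
using the construction of Fabrikant, Papadimitriou and Talwar~\cite{FPT04}.

\begin{lemma}
\label{lem:symmetric}
Let $0<\eps<1$ be polynomial time computable. The search for an $\eps$-approximate Nash equilibrium is $\PLS$-hard
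on the class of symmetric, positive congestion games.
\end{lemma}

\begin{proof}
Let $G$ be a positive game, let $C=\sum_{e\in E}d_e(n)$, and let $P=\lfloor C/(1-\eps)\rfloor+1$.
Add edges $a_1,\ldots,a_n$ whose delay is $0$ for one user and $P$ for two or more. Give every player all the strategies
$z\cup\{a_i\}$ with $i\in[n]$ and $z\in S_i$.

If two players share some $a_i$, then some $a_j$ is unused. Either of the two has a cost $c\geq P$, and can lower it to at most
$C<(1-\eps)c$ with a strategy containing $a_j$. This is an $\eps$-move. So in an $\eps$-approximate Nash equilibrium each $a_i$ has exactly one user,
whom we rename player $i$. Deleting the new edges gives a state of $G$ with the same costs. An $\eps$-move of player $i$ from that state
would, with $a_i$ added back, be an $\eps$-move in the symmetric game. The state is therefore an $\eps$-approximate Nash equilibrium of $G$,
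and Theorem~\ref{theorem:sv} applies.
\end{proof}

Both remaining reductions {\em split} edges. Fix an integer $\lambda\geq 1$, and suppose that each $\lambda d_e$ is written as a sum of
delay functions. Introduce one new edge for each summand, and replace $e$ by all of these edges in every strategy that contains it.
The new edges have the same users as $e$, so every cost in every state is multiplied by $\lambda$.
Splitting thus preserves symmetry and $\eps$-approximate Nash equilibria.

A game is {\em non-alternating} if each of its delay functions is either positive or negative.

\begin{theorem}[{\cite[Theorem 5]{MRSZ11}}]
\label{theorem:non-alternating}
Let $\alpha>1$ be a constant, and let $0<\eps<1$ be polynomial time computable. The search for an $\eps$-approximate Nash equilibrium is
$\PLS$-hard on the class of symmetric, non-alternating congestion games with $\alpha$-bounded jump.
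\end{theorem}

\begin{proof}
Fix an integer $q\geq 1/(\alpha-1)$. In a symmetric, positive game put $K_e=q(d_e(n)+1)$, and split each edge according to
$$d_e=(d_e+K_e)+(-K_e).$$
The second summand is a negative constant, so it has $\alpha$-bounded jump. The first is positive, and
$$d_e(t+1)+K_e\leq(\alpha-1)K_e+K_e\leq\alpha\,(d_e(t)+K_e).$$
The theorem now follows from Lemma~\ref{lem:symmetric}.
\end{proof}

For $k\in[n]$, let $\sigma_k(t)$ be $-1$ if $t<k$ and $1$ if $t\geq k$. In a {\em flip} game, every delay function is a positive integer
multiple of some $\sigma_k$.

\begin{theorem}[{\cite[Theorem 6]{MRSZ11}}]
\label{theorem:flip}
Let $0<\eps<1$ be polynomial time computable. The search for an $\eps$-approximate Nash equilibrium is
$\PLS$-hard on the class of symmetric flip games.
\end{theorem}

\begin{proof}
Take a symmetric, positive game, and delete the edges whose delay is identically zero, as they affect no cost.
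Split each other edge according to
$$2d_e=\bigl(d_e(1)+d_e(n)\bigr)\sigma_1+\sum_{k=2}^n\bigl(d_e(k)-d_e(k-1)\bigr)\sigma_k,$$
leaving out the terms with coefficient zero. The identity holds because, at the point $t$, the sum over $k$ telescopes to
$(d_e(t)-d_e(1))-(d_e(n)-d_e(t))$. The coefficients that remain are positive integers, so we obtain a flip game,
and Lemma~\ref{lem:symmetric} completes the proof.
\end{proof}

\end{document}
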